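# Biased Evaluators in Dueling Bandits: A Corrected Regret Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Zhou, and Huang [1] study dueling bandits in which evaluators may flip the outcome of a comparison. Their main theorem bounds both the average and the weak Borda regret of a UCB algorithm by $O(\sqrt{T\log T})$, with a leading coefficient that stays bounded as the number $K$ of arms grows. **That theorem cannot be proved at full strength, because it is false.** We show that no algorithm satisfies its bound for either regret, and that the algorithm of [1] can have linear weak regret. Both failures occur with a single perfect evaluator. We then prove a corrected theorem: a simpler index algorithm has cumulative weak regret at most $2\sqrt{KT/\Gamma}$, where $\Gamma$ measures how informative the evaluators are. This is optimal up to an absolute constant. The proof consists of one maximal inequality for the best arm and one deterministic inequality per arm.

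## 1 Introduction

### 1.1 Motivation and Background

A dueling bandit agent learns about $K$ arms through noisy pairwise comparisons [2]. In the model of [1], an evaluator reports each outcome and may reverse it. Theorem 1 of [1] asserts that, when the reversal probabilities are known, comparing the two arms with the highest optimistic Borda scores gives $O(\sqrt{T\log T})$ regret. Its proof follows a confidence radius for each pair of arms and a sample count for each bias level.

Several earlier works treat the Borda criterion with truthful feedback. Comparing an arm with a uniformly random opponent samples its Borda score, a device known as the Borda reduction (see [3]). Hilgendorf [4], whose result is the closest to ours, obtained weak Borda regret $O(\sqrt{KT\log K})$ with exponential weights. For average regret, Saha, Koren, and Mansour [5] proved a lower bound of order $K^{1/3}T^{2/3}$. That bound already contradicts the average-regret half of the claim in [1], but it does not address weak regret.

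For ordinary bandits, randomly flipped feedback is studied in [6]. The optimal rate $\sqrt{KT}$ is known through peeling arguments combined with gap-by-gap estimates [7, 8], and through regularized importance weighting [7, 9].

### 1.2 Solution and Approach

We consider two questions:

- **Q1** How much of [1, Theorem 1] is true?
- **Q2** How simply can the true statement be proved?

For Q1, we show that three changes are forced: the bound must grow with $K$, average regret needs a slower rate, and the algorithm must be replaced.

For Q2, we give each arm an index of the form (total reward + bonus)/(total weight). At the last slot in which an arm leads, its index is at least that of the best arm. Clearing the denominator turns this comparison into a linear inequality, which can be summed over arms and averaged. Suboptimal arms therefore need no concentration bound. The upper-bound proof also needs no union bound, peeling, splitting by gaps, or counting of bias levels.

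The results are as follows.

- We bound the weak regret (Theorem 1) and the average regret (Corollary 2). For large $T$, the weak-regret bound implies the inequality claimed in [1], for the new algorithm (Corollary 1).
- We prove a matching lower bound for weak regret, which refutes the claimed inequality for every algorithm (Theorem 2).
- We give a fixed instance on which the algorithm of [1] has linear weak regret (Theorem 3).

The ingredients have precedents. The bias weights come from [1], and the random opponent from [3, 4]. A bonus inversely proportional to the sample size is used by Simchi-Levi, Zheng, and Zhu [10], who obtain $O(\sqrt{KT\log T})$. Integrating the tail of the best arm's index follows [7, 8], and examining the last pull is standard [11]. Maximal inequalities are used for greedy rules in [12]; see [13] for recent work on such rules. Theorem 2 adapts the argument of [14], and Corollary 2 uses a recommendation rule from [15]. Our contribution is the refutation and the short combined argument. The rate $\sqrt{KT}$ for truthful evaluators is not new.

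## 2 System Setup

**Arm Model:** There are $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $p_{ij}=1-p_{ji}$. Its Borda score is $\theta_i=\frac1{K-1}\sum_{j\ne i}p_{ij}$. Fix an arm $i^*$ with the largest score $\theta^*$.

**Evaluator Bias Model:** Evaluator $m$ reports truthfully with probability $\eta_m$, which takes one of $B$ values. In slot $t$, evaluator $m_t$ arrives and the agent selects arms $x_1(t),x_2(t)$. Let $y_t\in\{0,1\}$ indicate a reported win for $x_1(t)$, and put $w_t=2\eta_{m_t}-1$. Given the past, the evaluator, and the selected arms,

$$\Pr(y_t=1)=1-\eta_{m_t}+w_t\,p_{x_1(t)x_2(t)}=\tfrac12+w_t\big(p_{x_1(t)x_2(t)}-\tfrac12\big).\tag{1}$$

Let $\mathcal F_t$ be the history through slot $t$. We assume constants $0<\Gamma\le\gamma\le1$ such that

$$\Gamma\le\mathbb E[w_t^2\mid\mathcal F_{t-1}]\le\gamma\quad\text{for all }t.\tag{2}$$

The proof in [1, Appendix F.2] assumes that bias levels arrive uniformly at random. In that case (2) holds with $\gamma=\Gamma$ equal to the average of $(2\eta-1)^2$ over the $B$ levels. This is the $\Gamma$ of [1] once all levels have been observed. More generally, i.i.d. arrivals allow $\gamma=\Gamma=\mathbb Ew_t^2$. Arbitrary adaptive arrivals allow $\gamma=1$ and $\Gamma=\min_m(2\eta_m-1)^2$, if this minimum is positive.

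**Arm Selection and Regret:** The expected cumulative average and weak regrets are

$$R^{\rm A}_T=\mathbb E\sum_{t=1}^T\Big(\theta^*-\frac{\theta_{x_1(t)}+\theta_{x_2(t)}}2\Big),\qquad R^{\rm W}_T=\mathbb E\sum_{t=1}^T\big(\theta^*-\max\{\theta_{x_1(t)},\theta_{x_2(t)}\}\big).$$

We also use the first-arm regret $R^1_T=\mathbb E\sum_{t=1}^T(\theta^*-\theta_{x_1(t)})$. Both $R_T^{\rm A}$ and $R^1_T$ are at least $R^{\rm W}_T$.

**The Claimed Bound:** After multiplication by $T$, Theorem 1 of [1] asserts that its algorithm has $R_T^{\rm A},R_T^{\rm W}\le\Phi(T)$, where

$$\Phi(T)=U\big(K(K-1)+2H\big)+\frac{2U\sqrt{\alpha\log T}}{\Gamma}\left(H+B^2\log(BT^{2\alpha})+\sqrt{\frac{2BKT}{K-1}}\right).\tag{3}$$

Here $\alpha$ is the exploration parameter and $H=\sum_{t>K(K-1)/2}t^{-2\alpha}$. The constant $U$ caps the pairwise confidence bounds, and [1] uses $U=1$. We take $\alpha>1/2$, since otherwise $H=\infty$. The display in [1] omits the expectation used in its proof; refuting the bound in expectation also refutes the almost-sure reading.

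## 3 Known Bias Case

### 3.1 Bias-Weighted Index Algorithm

**1) Arm Performance Estimation:** Put $z_t=w_t(y_t-1+\eta_{m_t})$ and

$$S_i(t)=\sum_{s\le t:\,x_1(s)=i}z_s,\qquad V_i(t)=\sum_{s\le t:\,x_1(s)=i}w_s^2.$$

We estimate $\theta_i$ by $S_i/V_i$. This is the least-squares weighting of [1, Eq. (10)], applied to individual observations and pooled over opponents.

**2) Index Calculation:** Let $a_t=\frac12\sqrt{\gamma t/K}$ and

$$I_i(t)=\frac{S_i(t-1)+a_t}{V_i(t-1)},\tag{4}$$

with $I_i(t)=+\infty$ when the denominator is zero.

**3) Algorithm Details:** In each slot $t$, **Algorithm 1** does the following.

1. Select as $x_1(t)$ the arm with the largest $I_i(t)$, breaking ties by label.
2. Draw $x_2(t)$ uniformly from the other $K-1$ arms, using fresh randomness.

The algorithm does not need $T$. With $\gamma=1$, it does not need the arrival distribution either.

### 3.2 Regret Analysis

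Fix $T$. The largest shortfall of the best arm's index from slot $t$ onward is

$$\varepsilon_t=\max_{t\le s\le T}\big(\theta^*-I_{i^*}(s)\big)^+.$$

The following lemma, proved in Appendix A, is the only concentration estimate in the analysis.

**Lemma 1** (Shortfall of the Best Arm). *Under (2), Algorithm 1 satisfies $\mathbb E[w_t^2\varepsilon_t]\le\gamma/(8a_t)$ for all $t\le T$.*

Appendix B deduces the regret bound from it.

**Theorem 1** (Regret of the Bias-Weighted Index Algorithm). *Under (2), for every preference matrix and every $T\ge1$, Algorithm 1 satisfies*

$$R^{\rm W}_T\le R_T^1\le\min\left\{T,\ \frac{K+\sqrt{\gamma KT}}{\Gamma}\right\}\le\frac{2\sqrt{\gamma KT}}{\Gamma}.\tag{5}$$

*In particular, for i.i.d. arrivals and $\gamma=\Gamma$, we have $R^{\rm W}_T\le2\sqrt{KT/\Gamma}$.*

Unlike (3), this bound contains neither $B$ nor $\log T$. The next two corollaries are proved in Appendix C.

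**Corollary 1** (Comparison with the Claimed Bound). *For $U\ge1$, $\alpha>1/2$, and $T\ge2$, Algorithm 1 satisfies*

$$R_T^{\rm W}\le\sqrt{\frac{\gamma K}{B\log T}}\;\Phi(T).$$

*Hence $R_T^{\rm W}\le\Phi(T)$ whenever $\log T\ge\gamma K/B$.*

If the two selected arms must differ and the Borda winner is unique, average regret is necessarily linear. Once an arm may be selected twice, Theorem 1 gives a sublinear bound.

**Corollary 2** (Average Regret). *Suppose (2) holds, $T$ is known, and $x_1(t)=x_2(t)$ is allowed. Put $C=\gamma K/\Gamma^2$. Run Algorithm 1 for $n=\min\{T,\lceil C^{1/3}T^{2/3}\rceil\}$ slots, draw $s$ uniformly from $\{1,\dots,n\}$, and select $x_1(s)$ twice in each remaining slot. Then*

$$R_T^{\rm A}\le1+3C^{1/3}T^{2/3}.$$

The order in $K$ and $T$ cannot be improved. For $T\ge K\ge4$ and truthful feedback, every algorithm has $R_T^{\rm A}=\Omega(K^{1/3}T^{2/3})$ on some instance [5, Theorem 16], and the instances used there have time-invariant preferences.

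## 4 Unknown Bias Case

Theorem 1 also gives a guarantee without any bias estimation, provided that evaluators are truthful more often than not on average. The proof is in Appendix C.

**Corollary 3** (Unknown Bias). *Suppose evaluators arrive i.i.d. with an unknown mean $\kappa=\mathbb Ew_t>0$. Run Algorithm 1 with $\gamma=1$, treating every evaluator as perfect. Then $R_T^{\rm W}\le2\sqrt{KT}/\kappa$.*

This is a separate statement from [1, Theorem 2], which concerns a different algorithm and contains an unquantified error term.

## 5 Counterexamples

**Arbitrary Algorithms:** The factor $\sqrt K$ in (5) is unavoidable. The proof is in Appendix D.

**Theorem 2** (Lower Bound). *Let $K\ge4$ and $T\ge1$, and let evaluators arrive i.i.d. with $\mathbb Ew_t^2=\Gamma>0$. For every algorithm, even one that knows the biases and may select an arm twice, there is a Bradley–Terry instance with*

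$$R^{\rm A}_T\ge R^{\rm W}_T\ge\tfrac1{32}\min\big\{T,\sqrt{KT/\Gamma}\big\}.$$

Thus Theorem 1 is optimal within a factor of $64$ in this setting.

Now take one perfect evaluator, so that $B=\Gamma=1$. Fix any $U>0$ and $\alpha>1/2$, and let $T=K^4$. Since $H\le\sum_{t\ge1}t^{-2\alpha}<\infty$, we have $\Phi(T)=O(K^2\sqrt{\log K})$. The lower bound is $K^{5/2}/32$. So for large $K$, **no algorithm satisfies [1, Theorem 1] on all instances, for either regret.**

**The Algorithm of [1]:** Allowing larger, instance-dependent constants does not repair the original algorithm. We follow its pseudocode, with two distinct arms in each slot and the initialization of [1, Appendix F.1]. The proof is in Appendix E.

**Theorem 3** (Linear Weak Regret). *There is an instance with $K=100$ and one perfect evaluator on which the bias-sensitive UCB algorithm of [1], with $U=1$, any $\alpha>1/2$, and any tie-breaking rule, satisfies*

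$$R_T^{\rm W}\ge\frac{T-6336\,\alpha\log T}{297}\quad\text{for all }T\ge4950.$$

This also refutes the sublinearity asserted in [1, Corollary 1].

**The Gaps in the Original Proof:** Step (a) of [1, Eq. (33)] assumes that both selected arms have an index at least that of $i^*$. This can fail when $i^*$ is ranked first. The error that affects weak regret is in [1, Eq. (54)]. There, a sum over slots in which arm $i$ is selected is reindexed by the number of comparisons of $\{i,j\}$. But that count increases only when $i$ and $j$ are selected together.

## 6 Conclusion and Limitations

The main theorem of [1] is false as stated. For $K\ge4$ and i.i.d. evaluators with known biases, the optimal weak Borda regret is of order $\min\{T,\sqrt{KT/\Gamma}\}$, and the upper bound has a short proof.

There are three limitations. First, our upper bounds concern a different algorithm from that of [1], as Theorem 3 requires. Second, they are worst-case bounds, and we do not claim logarithmic regret on fixed instances. Third, Corollary 3 assumes $\kappa>0$ and does not exploit differences between evaluators.

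## Appendix A Proof for Lemma 1

We use two classical facts, combined in the usual way to bound the probability of crossing a line (see [16]).

- *Hoeffding's lemma.* If $X$ has mean zero and lies in an interval of length $\ell$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.
- *Ville's inequality.* If $(M_s)$ is a nonnegative supermartingale for $(\mathcal G_s)$ and $c>0$, then $\Pr(\sup_{s\ge t}M_s\ge c\mid\mathcal G_t)\le M_t/c$.

Let $\mathcal G_{t-1}=\sigma(\mathcal F_{t-1},m_t)$, and define

$$d_t=\theta^*w_t^2-z_t=w_t\big(1-\eta_{m_t}+w_t\theta^*-y_t\big),\qquad D_i(t)=\sum_{s\le t:\,x_1(s)=i}d_s.$$

Since $1-\eta_{m_t}+w_t\theta^*\in[0,1]$, we have $|d_t|\le1$. Given $\mathcal G_{t-1}$, the variable $d_t$ lies in an interval of length $|w_t|$. The arm $x_1(t)$ is determined by $\mathcal F_{t-1}$, so averaging (1) over $x_2(t)$ gives

$$\mathbb E[d_t\mid\mathcal G_{t-1}]=w_t^2\big(\theta^*-\theta_{x_1(t)}\big).\tag{6}$$

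Because $D_i=\theta^*V_i-S_i$, clearing the denominator in (4) shows that, for $u\ge0$,

$$I_i(t)\ge\theta^*-u\iff D_i(t-1)\le a_t+uV_i(t-1).\tag{7}$$

If $V_i(t-1)=0$, then $D_i(t-1)=0$ and both sides of (7) hold.

Fix $u>0$ and put $M_s=\exp\big(8u\,[D_{i^*}(s)-uV_{i^*}(s)]\big)$. This process changes only when $x_1(s)=i^*$, and then $d_s$ is conditionally centered by (6). By Hoeffding's lemma with $\lambda=8u$, it is a supermartingale for $(\mathcal G_s)$ with $M_0=1$.

If $\varepsilon_t>u$, then (7) gives some $s\in[t,T]$ with $M_{s-1}>e^{8ua_s}\ge e^{8ua_t}$. Ville's inequality yields

$$\Pr(\varepsilon_t>u\mid\mathcal G_{t-1})\le M_{t-1}e^{-8ua_t}.$$

Multiply by the $\mathcal G_{t-1}$-measurable weight $w_t^2$ and take expectations. Since $M_{t-1}$ is $\mathcal F_{t-1}$-measurable, (2) gives

$$\mathbb E\big[w_t^2\mathbf 1(\varepsilon_t>u)\big]\le\gamma\,\mathbb E[M_{t-1}]\,e^{-8ua_t}\le\gamma e^{-8ua_t}.$$

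Integrating over $u>0$ proves the lemma. ∎

## Appendix B Proof for Theorem 1

Fix an arm $i$, and let $\tau\le T$ be the last slot with $x_1(\tau)=i$. Then $I_i(\tau)\ge I_{i^*}(\tau)\ge\theta^*-\varepsilon_\tau$. By (7) and $d_\tau\le1$,

$$D_i(T)\le1+a_\tau+\varepsilon_\tau V_i(\tau-1)\le1+a_T+\sum_{t\le T:\,x_1(t)=i}w_t^2\varepsilon_t.$$

The second inequality holds because $\varepsilon_t\ge\varepsilon_\tau$ for $t\le\tau$. The resulting bound also holds for an arm that is never first, since then $D_i(T)=0$.

Sum over arms and take expectations. By (2), (6), and Lemma 1,

$$\Gamma R_T^1\le\mathbb E\sum_{t=1}^Td_t\le K(1+a_T)+\sum_{t=1}^T\frac{\gamma}{8a_t}=K+\frac{\sqrt{\gamma KT}}2+\frac{\sqrt{\gamma K}}4\sum_{t=1}^T\frac1{\sqrt t}\le K+\sqrt{\gamma KT}.$$

Trivially $R_T^1\le T$ as well. For the last inequality in (5), if $\gamma T\ge K$ then $K\le\sqrt{\gamma KT}$. Otherwise $T\le\sqrt{KT/\gamma}\le\sqrt{\gamma KT}/\Gamma$. ∎

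## Appendix C Proofs for Corollaries 1–3

**Corollary 1.** The last term of (3) alone gives $\Phi(T)\ge2\sqrt{BT\log T}/\Gamma$. Compare this with (5). ∎

**Corollary 2.** The first $n$ slots cost at most $n\le1+C^{1/3}T^{2/3}$. By (5), the arm $x_1(s)$ has expected gap $R_n^1/n\le2\sqrt{C/n}$. If any slots remain, then $n\ge C^{1/3}T^{2/3}$, so they cost at most $2T\sqrt{C/n}\le2C^{1/3}T^{2/3}$. ∎

**Corollary 3.** The selected pair is independent of the current evaluator. By (1), the reports therefore have the same law as those of a perfect evaluator for $p'_{ij}=\frac12+\kappa(p_{ij}-\frac12)$. The Borda gaps of $p'$ are $\kappa$ times those of $p$. Apply Theorem 1 to $p'$ with $\Gamma=\gamma=1$, and divide by $\kappa$. ∎

## Appendix D Proof for Theorem 2

Let $\delta=\frac18\min\{1,\sqrt{K/(\Gamma T)}\}$. In instance $0$, all winning probabilities are $\frac12$. In instance $k\in\{1,\dots,K\}$, arm $k$ beats every other arm with probability $\frac12+\delta$, and the remaining comparisons are fair. This is the Bradley–Terry model in which arm $k$ has strength $(1+2\delta)/(1-2\delta)$ and the others have strength $1$.

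Let $P_k$ be the law of the history in instance $k$, and let $N_k$ count the slots whose pair contains $k$. In instance $k$, every other arm has gap at least $\delta$. Hence $R_T^{\rm W}\ge\delta(T-\mathbb E_kN_k)$.

For $|v|\le\frac18$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+v))=-\frac12\log(1-4v^2)\le4v^2$. By (1) and the chain rule for relative entropy,

$$\sum_{k=1}^K\mathrm{KL}(P_0\|P_k)\le4\delta^2\,\mathbb E_0\sum_{t=1}^Tw_t^2\sum_{k=1}^K\mathbf 1\big(k\in\{x_1(t),x_2(t)\}\big)\le8\delta^2\Gamma T\le\frac K8.$$

Since $0\le N_k\le T$, Pinsker's inequality gives $\mathbb E_kN_k\le\mathbb E_0N_k+T\sqrt{\mathrm{KL}(P_0\|P_k)/2}$. Average over $k$, using $\sum_kN_k\le2T$ and concavity of the square root:

$$\frac1K\sum_{k=1}^K\mathbb E_kN_k\le\frac{2T}K+\frac T4\le\frac{3T}4.$$

Thus some instance has $R_T^{\rm W}\ge\delta T/4$, as claimed. ∎

## Appendix E Proof for Theorem 3

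**The algorithm.** The first $t_0=\binom{100}2=4950$ slots compare each pair once. After slot $t\ge t_0$, let $n_{ij}$ be the number of comparisons of $\{i,j\}$, let $\hat p_{ij}$ be the fraction won by $i$, and let $r_{ij}=\sqrt{\alpha\log t/n_{ij}}$.

With one perfect evaluator, [1, Eqs. (10)–(14)] select in slot $t+1$ the two arms with the largest $\sum_{j\ne i}\min\{\hat p_{ij}+r_{ij},1\}$. Equivalently, they select the two arms with the smallest

$$L_i=\sum_{j\ne i}(\hat p_{ji}-r_{ij})^+.$$

Since $\alpha\log t_0>4$, we always have $r_{ij}\ge2/\sqrt{n_{ij}}$.

**The instance.** Set $p_{1j}=p_{2j}=\frac{49}{50}$ for $j\ge3$, and $p_{3j}=1$ for $j\ge4$. All other pairs are fair. The total losing probability $\sum_{j\ne i}p_{ji}$ is $1.96$ for arm $3$, is $2.46$ for arms $1$ and $2$, and is $50.96$ for the rest. So arm $3$ is the Borda winner, and each slot without it has weak regret at least $0.5/99=1/198$.

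Call $(i,j)$ *lopsided* if $i\le3$, $i<j$, and $(i,j)\ne(1,2)$.

**A good event.** Draw each pair's sequence of outcomes in advance. Let $\mathcal E$ be the event that, for all $n\ge1$:

- each of arms $1$ and $2$ wins at most $5n/8+2$ of their first $n$ mutual comparisons;
- for $i\in\{1,2\}$ and $j\ge3$, arm $j$ wins at most $n/15+4$ of its first $n$ comparisons with $i$.

Write $W_n$ for the relevant number of wins. In the first case $e^{W_n-5n/8}$ is a supermartingale, since $(1+e)/2<e^{5/8}$. In the second case $8^{W_n-n/15}$ is one, since $1+7/50<8^{1/15}$. Ville's inequality gives

$$\Pr(\mathcal E^c)\le2e^{-2}+196\cdot8^{-4}<\tfrac13.$$

On $\mathcal E$, after every slot $t\ge t_0$,

$$\hat p_{12},\hat p_{21}\le\tfrac58+r_{12},\qquad\hat p_{ji}\le\max\{\tfrac18,r_{ij}\}\ \text{ for lopsided }(i,j).\tag{8}$$

The first bound follows from $2/n\le2/\sqrt n$. The second is trivial if $i=3$ or $n=n_{ij}\le4$. For $5\le n\le256$ it follows from $n/15+4\le2\sqrt n$, which holds at both endpoints and hence throughout by concavity. For $n>256$ it follows from $n/15+4\le n/8$.

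**An invariant.** We show by induction that, on $\mathcal E$, every lopsided pair has $r_{ij}\ge\frac18$ after every slot $t\ge t_0$. At $t_0$, all radii exceed $2$.

Suppose the claim holds after slot $t$. By (8), each lopsided pair has $\hat p_{ji}\le r_{ij}$. It therefore contributes zero to $L_i$ and at least $1-2r_{ij}$ to $L_j$. It follows that $L_1,L_2\le\frac58$, so both arms selected in slot $t+1$ have $L$-value at most $\frac58$.

If the selected pair is lopsided, then $1-2r_{ij}\le\frac58$, that is, $r_{ij}\ge\frac3{16}$. One more comparison at most doubles $n_{ij}$, so the new radius is at least $3/(16\sqrt2)>\frac18$. The radii of unselected pairs do not decrease. This completes the induction.

**The regret.** On $\mathcal E$, each lopsided pair is compared at most $64\alpha\log T$ times by slot $T$. All $99$ pairs containing arm $3$ are lopsided, so arm $3$ appears in at most $6336\,\alpha\log T$ slots. Regret is nonnegative on every history, and therefore

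$$R_T^{\rm W}\ge\frac23\cdot\frac{(T-6336\,\alpha\log T)^+}{198}\ge\frac{T-6336\,\alpha\log T}{297}.\qquad∎$$
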